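\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pl}{pl}

\begin{document}

\title{Nonparametric scale mixture likelihood dominates least squares and least absolute deviations in regression and separated mixtures of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

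\begin{abstract}
Regression and mixture of experts (MoE) models can be made robust by fitting each error density as a Gaussian scale mixture, with the mixing distribution estimated by nonparametric maximum likelihood. We find the limit distribution of this estimator without assuming that the errors are a scale mixture. For linear regression and any error law with finite Fisher information and a finite moment of some positive order, the slopes are asymptotically normal and the uncorrected likelihood ratio statistic is asymptotically chi-square. If the law is also symmetric and unimodal, the estimator is at least as efficient as least squares, least absolute deviations, every $L^q$ estimator between them, and the logistic and pseudo-Huber estimators at every scale. Its efficiency relative to the $t$ likelihood with fitted scale and at least three degrees of freedom always exceeds $0.75$. It is fully efficient exactly when the errors are a scale mixture. The same conclusions hold for each expert of an MoE model whose experts separate at a sufficient polynomial rate, even when the competing estimators are given the latent labels.
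\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts (MoE) model \citep{jacobs} combines several regressions through covariate-dependent weights. Fitting it by likelihood requires an error density for each expert. Gaussian experts use squared loss, the Laplace experts of \citet{nguyen} use absolute loss, and the $t$ experts of \citet{chamroukhi} use a redescending score. Each choice is efficient for its own error law and can be poor for others.

\citet{oh} avoid this choice. Following the regression method of \citet{seo}, they represent each error density as a Gaussian scale mixture and estimate its mixing distribution by the nonparametric maximum likelihood estimator (NPMLE). They prove consistency when the model is correct. Their simulations suggest much more: the estimator is best or nearly best for every error law tried, including one that is not a scale mixture. They leave asymptotic efficiency open. Since the method is meant for unknown error laws, the relevant question is how it compares with the fixed choices when \emph{none} of the models is correct.

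We show that it is never worse than a large class of them. For every symmetric unimodal error density $f$ satisfying mild conditions, the estimator is asymptotically normal with a variance factor $1/J$ such that
\[
\frac1J\;\le\;\min\Big\{\Var(\eps),\ \frac1{4f(0)^2}\Big\}.
\]
The two terms on the right are the variance factors of least squares and least absolute deviations (LAD). The same inequality holds for every convex loss whose second derivative is a mixture of centered Gaussian kernels, and it holds up to an explicit constant for the $t$ likelihood. Moreover, the information identity survives misspecification. Likelihood ratio tests for slopes are therefore valid without a sandwich correction, even for skewed or multimodal errors. We prove these results for one expert, and for several experts whose separation grows with the sample size.

The comparison comes from the optimality condition of the NPMLE. This condition says that no additional scale, however large or small, can raise the likelihood. We show that it forces the true error, conditionally on its fitted latent scale, to satisfy the Gaussian integration by parts formula as an inequality. The direction of that inequality is the one needed to compare asymptotic variances.

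Section~\ref{sec:review} describes the model and earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives examples and counterexamples. Section~\ref{sec:disc} discusses what remains open. The main proofs are in the appendices.

\section{Literature Review}\label{sec:review}

\subsection{Mixture of experts with Gaussian scale mixture errors}

Let $X=(1,U^\top)^\top$ with $U\in\R^p$. We observe $n$ independent copies of $(X,Y)$, where
\[
\Pb(Z=k\mid X)=\pi_k(X;\alpha_0),\qquad Y=X^\top\beta_{0Z}+\eps,\qquad \eps\mid(X,Z=k)\sim F_k .
\]
The label $Z\in\{1,\dots,K\}$ is latent, $K$ is known, and $\pi_k(x;\alpha)\propto\exp(x^\top\alpha_k)$ with $\alpha_K=0$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. A Gaussian scale mixture is a density
\[
f_G(x)=\int\phi_\sigma(x)\,dG(\sigma),
\]
where $G$ is a distribution on $(0,\infty)$. Examples are the $t$, Laplace and logistic densities \citep{andrews}. The estimator of \citet{oh} maximizes
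\begin{equation}\label{eq:lik}
L=\sum_{i=1}^n\log\sum_{k=1}^K\pi_k(X_i;\alpha)\,f_{G_k}(Y_i-X_i^\top\beta_k)
\end{equation}
over the coefficients and the mixing distributions. A lower bound on the scales is needed to keep $L$ bounded. We let each $G_k$ range over all distributions on $[\ell_n,\infty)$, where $\ell_n\to0$. The true laws $F_k$ are not assumed to be scale mixtures.

\subsection{Nonparametric maximum likelihood estimator}

Consistency of the NPMLE goes back to \citet{kw}, and its characterization by directional derivatives is described by \citet{lindsay}. \citet{vdv} proved efficiency of the structural parameter in several correctly specified mixture models, including a location model with scale mixture errors. Regression with an unknown scale mixture was studied by \citet{martin} and \citet{seo}. For Gaussian observations with a common mean and unknown variances, \citet{han} showed that the profile estimator attains near-optimal rates. The guarantees in this literature concern errors that are Gaussian given their scales.

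Under misspecification, a likelihood estimator generally has a sandwich covariance, and its likelihood ratio statistic is not chi-square \citep{white}. For \emph{finite} normal mixtures, \citet{fs} and \citet{afs} use the likelihood equations to obtain consistency of mean and variance parameters under misspecification, and they study the efficiency of these estimators. Our comparison with LAD also needs the inequalities at scales that are absent from the fitted mixture. These are available because $G$ is unrestricted.

\subsection{Efficiency comparisons}

For an error law $F$ with density $f$, write $Fh=\int h\,dF$. Let $\ip\cdot\cdot$ and $\|\cdot\|_F$ denote the inner product and norm of $L^2(F)$. Put $\psi_F=-f'/f$ and $I(F)=\|\psi_F\|_F^2$. Under the usual regularity conditions, the regression $M$-estimator with centered score $\psi-F\psi$ has variance factor $1/\eff(\psi)$, where
\[
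\eff(\psi)=\frac{\ip{\psi}{\psi_F}^2}{\Var_F(\psi)}\le I(F).
\]

Comparisons that hold for all $F$ are classical for rank methods. Relative to the mean, the Wilcoxon procedure has efficiency at least $0.864$ \citep{hl}, and the normal scores procedure has efficiency at least one \citep{cs}. Procedures that explicitly estimate $\psi_F$ by smoothing can attain $I(F)$ \citep{stone,bickel}. \citet{feng} attain the efficiency of the best convex loss by score matching, and they show that the Kullback--Leibler projection onto log-concave densities can be considerably worse. Our results concern the unmodified maximizer of \eqref{eq:lik}, which involves no score matching or variance minimization.

\section{Main Results}\label{sec:main}

\subsection{The scale mixture projection and its efficiency}

We call $F$ \emph{symmetric unimodal} if $f$ is even and nonincreasing on $[0,\infty)$. This subsection uses only the first of the following conditions.

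\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] Each error law $F$ has an absolutely continuous density, $I(F)<\infty$, and $F|x|^\nu<\infty$ for some $\nu>0$.
\item[(A2)] $\E e^{t\|U\|}<\infty$ for all $t$, and the variables $v^\top U$, $\|v\|=1$, have uniformly bounded densities.
\item[(A3)] $\ell_n\to0$ and $\ell_n\ge n^{-\gamma}$ for some $\gamma\in(0,1/8)$.
\item[(A4)] For constants $A,A'>0$, the likelihood is maximized over $\|\beta_k\|\le n^A$ and $\|\alpha_j-\alpha_k\|\le A'$. The true values satisfy $\|\beta_{0k}\|\le n^A/2$, and $\alpha_0$ is a fixed interior point.
\item[(A5)] If $K\ge2$, the $\beta_{0k}$ depend on $n$ and $\min_{j\ne k}\|\beta_{0j}-\beta_{0k}\|\ge n^\zeta$, where $\zeta\nu/(1+\nu)>1/2+4\gamma$.
\end{enumerate}

Put $m_{a,G}(x)=\log f_G(x-a)$ and $M^*=\sup_{a,G}Fm_{a,G}$. A maximizing pair $(a,G)$ is called a \emph{projection} of $F$. Its score and information are
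\[
\psi^*=-m_{a,G}',\qquad J=\|\psi^*\|_F^2 .
\]
Let $\cJ(F)$ be the set of values of $J$ over all projections. We write $J(F)$ when the projection is unique.

If $F$ is a scale mixture, then $\eps-a=SN$ with $S\sim G$ and $N$ an independent standard normal variable. The first lemma describes what remains of this representation for arbitrary $F$.

\begin{lemma}\label{lem:proj}
Suppose that \textup{(A1)} holds.
\begin{enumerate}
\item[(i)] A projection exists. If $F$ is symmetric unimodal, it is unique and $a=0$.
\item[(ii)] For every projection $(a,G)$ there is a coupling of $\eps\sim F$ and $S\sim G$ such that $\psi^*(\eps)=(\eps-a)\E[S^{-2}\mid\eps]$ and
\begin{equation}\label{eq:order}
\E[(\eps-a)^2\mid S]=S^2,\qquad
\E[e^{-t(\eps-a)^2}\mid S]\le(1+2tS^2)^{-1/2}\quad(t\ge0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

Let $\cC$ be the cone of finite, nonzero scores of the form
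\[
\psi(x)=c\,\sign(x)+\int_0^x\!\int_{[0,\infty)}e^{-su^2}\,d\mu(s)\,du,
\]
where $c\ge0$ and $\mu$ is a positive measure. By Bernstein's theorem, the condition on the second term says that $\psi'(x)$ is a completely monotone function of $x^2$. The cone is invariant under rescaling of $x$ and contains the following scores.

\begin{center}
\begin{tabular}{lll}
\hline\hline
Loss & $\psi(x)$ & $\psi'(x)$ for $x\neq0$\\
\hline
Least squares & $x$ & $1$\\
LAD & $\sign(x)$ & $0$\\
$L^q$, $1<q<2$ & $\sign(x)|x|^{q-1}$ & $(q-1)(x^2)^{-(2-q)/2}$\\
Pseudo-Huber & $x(1+x^2)^{-1/2}$ & $(1+x^2)^{-3/2}$\\
Logistic & $\tanh x$ & $\prod_{j\ge1}\{1+4x^2/((2j-1)\pi)^2\}^{-2}$\\
\hline
\end{tabular}
\end{center}

For symmetric $F$, the $t$ likelihood with $d>0$ degrees of freedom and fitted scale has limiting score proportional to
\begin{equation}\label{eq:t}
\psi_{(d)}(x)=\frac{x}{c_d^2+x^2},\qquad\text{where}\quad
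F\Big\{\frac{x^2}{c_d^2+x^2}\Big\}=\frac1{d+1}.
\end{equation}

\begin{theorem}\label{thm:dom}
Suppose that \textup{(A1)} holds, and let $(a,G)$ be any projection of $F$.
\begin{enumerate}
\item[(i)] $F\psi^*=0$ and $0<J=\ip{\psi^*}{\psi_F}=\eff(\psi^*)\le I(F)$. Moreover, $J=I(F)$ if and only if $F$ is a shifted Gaussian scale mixture.
\item[(ii)] If $\psi\in\cC$ and $\psi_a=\psi(\cdot-a)\in L^2(F)$, then
\begin{equation}\label{eq:stein}
0\le\ip{\psi_a}{\psi_F}\le\ip{\psi_a}{\psi^*}.
\end{equation}
Consequently $J\ge\eff(\psi_a)$, with strict inequality unless $\psi^*$ is proportional to $\psi_a$.
\item[(iii)] If $F$ is symmetric unimodal, then for every $d>0$,
\[
J\ge\Big\{1+\frac{(d+1)^2}{4d^3}\Big\}^{-2}\eff(\psi_{(d)}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

Without any symmetry, part (ii) gives
\[
J\ge\max\Big\{\frac1{\Var(\eps)},\ \frac{f(a)^2}{\Pb(\eps<a)\Pb(\eps>a)}\Big\},
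\]
which compares $J$ with least squares and with quantile regression at the level of $a$. Parts (i) and (ii) together say that $\psi^*$ is the $L^2(F)$ projection of the true score onto the cone generated by $\psi^*$ and the functions $\psi_a$. In this sense, maximizing the likelihood also solves a score matching problem. The constant in (iii) increases to one with $d$. It exceeds $0.75$, $0.87$ and $0.94$ at $d=3$, $5$ and $10$.

\subsection{Limit distribution of the estimator}

Theorem~\ref{thm:dom} concerns the population problem. To transfer it to the estimator, we must allow for a nuisance parameter that is misspecified, infinite-dimensional and possibly on the boundary. The projection may also fail to be unique. Write $b$ for the slope part of $\beta$.

\begin{theorem}\label{thm:one}
Let $K=1$, suppose that \textup{(A1)--(A4)} hold, and let $\hat\beta$ be part of a global maximizer of \eqref{eq:lik}.
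\begin{enumerate}
\item[(i)] There are random variables $J_n$, whose distance to $\cJ(F)$ tends to zero in probability, such that
\[
\sqrt{nJ_n}\,(\hat b-b_0)\xrightarrow{d}N\big(0,\Cov(U)^{-1}\big).
\]
For every true linear hypothesis of rank $q$ on $b$, twice the log-likelihood ratio converges in distribution to $\chi^2_q$.
\item[(ii)] If $F$ is symmetric unimodal, then
\[
\sqrt n\,(\hat\beta-\beta_0)\xrightarrow{d}N\big(0,\{J(F)\,\E XX^\top\}^{-1}\big),
\]
and the chi-square limit holds for linear hypotheses on $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

With several overlapping experts, a misspecified likelihood need not even be consistent, so a comparison of variances calls for some separation. This is the role of (A5). If the errors have all moments and $\ell_n$ decreases logarithmically, any $\zeta>1/2$ is allowed. The assumption does not require that all labels be recoverable, since the number of observations near the crossing of two regression planes can be of order $n^{1-\zeta}\to\infty$. For comparison, in the simulations of \citet{oh} the difference between the two expert means has standard deviation about $85$, while $\sqrt n\le20$.

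We say that the labels are \emph{matched} if $\beta_{0k}$ is a true coefficient vector nearest to $\beta_k$ for each $k$. Let $\bar\pi_k=\Pb(Z=k)$, and let $I_\alpha$ be the Fisher information of the multinomial logistic regression of $Z$ on $X$.

\begin{theorem}\label{thm:moe}
Let $K\ge2$ and suppose that \textup{(A1)--(A5)} hold. With probability tending to one, a global maximizer of \eqref{eq:lik} has matched labels after a permutation. There are random variables $J_{nk}$, whose distances to $\cJ(F_k)$ tend to zero in probability, such that
\[
\sqrt n\,(\hat\alpha-\alpha_0)\xrightarrow{d}N(0,I_\alpha^{-1}),\qquad
\sqrt{n\bar\pi_kJ_{nk}}\,(\hat b_k-b_{0k})\xrightarrow{d}N\big(0,\Cov(U\mid Z=k)^{-1}\big),
\]
jointly and with independent limits. For a true linear hypothesis of rank $q$ on the slopes, with matched labels in both fits, twice the log-likelihood ratio converges in distribution to $\chi^2_q$.

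If all $F_k$ are symmetric unimodal, the same statements hold for the full vectors $\beta_k$, with $J(F_k)$ in place of $J_{nk}$ and $\E[XX^\top\mid Z=k]$ in place of $\Cov(U\mid Z=k)$.
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

Combining the three theorems gives the comparison announced in the introduction.

\begin{corollary}
Suppose that \textup{(A1)--(A5)} hold and that the error laws are symmetric unimodal. For each $k$, the limiting covariance of $\sqrt n(\hat\beta_k-\beta_{0k})$ is at most
\[
\big\{\bar\pi_k\eff(\psi)\,\E[XX^\top\mid Z=k]\big\}^{-1}
\qquad\text{for every }\psi\in\cC\cap L^2(F_k),
\]
where $\eff$ is computed under $F_k$. This is the covariance of the $M$-estimator that uses the true labels. If $F_k$ is a Gaussian scale mixture, the limiting covariance equals the information bound for known labels and known $F_k$.
\end{corollary}

\section{Examples and Counterexamples}\label{sec:ex}

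\subsection{Specific error distributions}

The errors in Cases I--V of \citet{oh} are normal, $t_3$, Laplace and contaminated normal. All are scale mixtures satisfying (A1), so $J(F)=I(F)$.

Their Case VI includes the equal mixture of noncentral $t_3$ laws with noncentralities $\pm1$. This is the law of $(N+\xi)/(\chi_3^2/3)^{1/2}$, where $\xi$ is a random sign. The numerator has density proportional to $e^{-x^2/2}\cosh x$, which is symmetric unimodal and has zero second derivative at the origin. The ratio inherits both properties, so it is not a Gaussian scale mixture. It satisfies (A1) by convexity of Fisher information. Theorem~\ref{thm:dom} gives $1/J\le1/\{4f(0)^2\}=3\pi^2e/16<5.04$, whereas least squares has variance factor $6$.

The gain can be arbitrarily large. Let $F=(1-\delta)N(0,1)+\delta N(0,\delta^4)$ with $\delta\to0$. The interval $|x|\le\delta^2$ alone contributes a quantity of order $\delta^{-3}$ to $J(F)=I(F)$. The efficiency of LAD is of order $\delta^{-2}$. The efficiencies of least squares and of each $t_d$ likelihood converge to their values at the normal law.

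Dominance over LAD cannot be obtained from the $t$ family or from normal mixtures with a bounded number of components. At Laplace errors LAD is fully efficient, so by the Cauchy--Schwarz inequality only a centered score proportional to $\sign(x)$ can match it.

\subsection{Limits of the comparison}

The next result shows that $\cC$ cannot be replaced by all monotone scores. It also shows that Theorem~\ref{thm:dom}(iii) needs the scale equation in \eqref{eq:t}.

\begin{proposition}
Let $F$ range over the symmetric unimodal laws satisfying \textup{(A1)}.
\begin{enumerate}
\item[(i)] Let $\psi\neq0$ be odd and nondecreasing, with at most linear growth. If $J(F)\ge\eff(\psi)$ whenever $\psi\in L^2(F)$, then $\exp(-c\int_0^x\psi)$ is proportional to a Gaussian scale mixture for every $c>0$. In particular, Huber's score is not dominated.
\item[(ii)] For $\psi(x)=x/(1+x^2)$, we have $\inf_FJ(F)/\eff(\psi)=0$.
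\end{enumerate}
\end{proposition}

\begin{proof}
(i) At the stated density, $\eff(\psi)=I(F)$, so Theorem~\ref{thm:dom}(i) applies. Scale mixtures are analytic on $(0,\infty)$, and the density generated by Huber's score is not.

(ii) For $0<w\le1$, let $g_w(x)=e^{-x^2/(2w^2)}$. Regard $\int\phi_\sigma g_w=w(w^2+\sigma^2)^{-1/2}$ as a function of $y=e^{-\sigma^2/2}\in(0,1)$. It is bounded, and its first two derivatives are bounded near $y_0=e^{-1/2}$, uniformly in $w$. It therefore has a quadratic majorant $c_0+c_1y+c_2y^2$, with uniformly bounded coefficients, that touches it at $y_0$. This majorant equals $\int\phi_\sigma T_w$, where $T_w(x)=c_0+c_1\cos x+c_2\cos(\sqrt2x)$. Put
\[
f=\phi_1(1-\delta T_w)+\delta\phi_1g_w .
\]
Since $|T_w'(x)|\le C|x|$, both summands are positive, even and decreasing on $(0,\infty)$ for a small $\delta>0$ that does not depend on $w$. By construction $\int\phi_\sigma f/\phi_1\le1$, with equality at $\sigma=1$. Hence $f$ is a density, and Jensen's inequality shows that its projection is $N(0,1)$. By \eqref{eq:order}, $J=1$.

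For $\psi(x)=x/(w^2+x^2)$, we have $F\psi^2\le C/w$ and $\ip{\psi}{\psi_F}\ge-\delta\int\psi\phi_1g_w'\ge c/w$. Thus $\eff(\psi)\to\infty$ as $w\to0$. Rescaling $x$ by $w$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

For symmetric unimodal errors, the scale mixture likelihood removes the asymptotic trade-off between squared and absolute loss. This holds whether or not the scale mixture model is correct, and the usual likelihood ratio tests remain valid.

Several questions remain. For $K\ge2$ our theorem needs growing separation, and it gives no limit distribution at fixed overlap. We do not claim that the exponent $1/8$ in (A3) or the constant for the $t$ likelihood is sharp. The exact class of dominated scores is also unknown. Finally, the results concern the global maximizer, which an EM-type algorithm is not guaranteed to find.

\section*{Appendix A: Proof of Lemma \ref{lem:proj}}

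\paragraph{Part (i).}
We have $f\le\int|f'|\le I(F)^{1/2}$ and $f_G(x)\le1/|x|$. The positive parts of the functions $m_{a,G}$ are therefore bounded in $L^2(F)$, and $M^*<\infty$. The Cauchy density is a scale mixture, so $M^*>-\infty$.

Let $Fm_{a_n,G_n}\to M^*$. Along a subsequence, $a_n\to a\in[-\infty,\infty]$ and $G_n\to G$ weakly on $[0,\infty]$. Set $\phi_0=\phi_\infty=0$. Then $\phi_\sigma(x)$ and $\phi'_\sigma(x)$ are jointly continuous for $x\ne0$ and $\sigma\in[0,\infty]$. Thus $m_{a_n,G_n}\to m_{a,G}$ off $a$, where the limit is $-\infty$ if $a$ is infinite. Fatou's lemma and uniform integrability of the positive parts give $Fm_{a,G}\ge M^*$. Hence $a$ is finite. Also $G\{0,\infty\}=0$, since otherwise renormalizing $G$ on $(0,\infty)$ would give a value above $M^*$. We have proved existence and the following statement:
\begin{equation}\label{eq:compact}
\begin{gathered}
\text{every maximizing sequence has a subsequence converging to a projection,}\\
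\text{and along it the densities and scores converge at every }x\ne a.
\end{gathered}
\end{equation}

Let $F$ be symmetric unimodal. Then $\Pb(|\eps-a|\le r)$ is nonincreasing in $|a|$ for every $r$. Since $f_G(x)$ is strictly decreasing in $|x|$,
\begin{equation}\label{eq:mono}
Fm_{a,G}\ \text{is nonincreasing in }|a|.
\end{equation}
At a projection we must have $Fm_{a,G}=Fm_{0,G}$. The stochastically ordered variables $|\eps-a|$ and $|\eps|$ then have the same law. Hence $\cos(ta)\E\cos(t\eps)=\E\cos(t\eps)$ for all $t$, and $a=0$. By strict concavity of the logarithm, two maximizing densities agree $F$-almost everywhere. They are Laplace transforms in $x^2$, so their mixing distributions agree.

\paragraph{Part (ii).}
Shift so that $a=0$, and put $D(\sigma)=F(\phi_\sigma/f_G)$. Optimality of $G$ gives
\[
F\big[t^{-1}\log\{1+t(\phi_\sigma/f_G-1)\}\big]\le0,\qquad0<t\le1/2 .
\]
The integrand is bounded below and increases as $t\downarrow0$. Hence $D(\sigma)\le1$ for every $\sigma>0$. Since $\int D\,dG=1$, we have $D=1$ $G$-almost everywhere.

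Give $(\eps,S)$ the joint law $\{\phi_\sigma(x)/f_G(x)\}\,dF(x)\,dG(\sigma)$. Its marginals are $F$ and $G$, and differentiating $f_G$ gives the formula for $\psi^*$. For $t>-1/(2\sigma^2)$,
\[
e^{-tx^2}\phi_\sigma(x)=(1+2t\sigma^2)^{-1/2}\phi_{\sigma_t}(x),\qquad\sigma_t=\sigma(1+2t\sigma^2)^{-1/2}.
\]
Therefore
\[
\E[e^{-t\eps^2}\mid S=\sigma]=(1+2t\sigma^2)^{-1/2}D(\sigma_t)\le(1+2t\sigma^2)^{-1/2}.
\]
Equality holds at the interior point $t=0$, so the derivatives agree there. This gives $\E[\eps^2\mid S]=S^2$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:dom}}

Shift so that $a=0$. Let $(\eps,S)$ be as in Lemma~\ref{lem:proj}, and let $N$ be an independent standard normal variable. For a positive measure $\mu$ and $c\ge0$, integrating \eqref{eq:order} gives
\begin{align}
\E[h(\eps)\mid S]&\le\E[h(SN)\mid S]&&\text{if }h(x)=\textstyle\int e^{-tx^2}d\mu(t),\label{eq:cm}\\
\E[h(\eps)\mid S]&\ge\E[h(SN)\mid S]&&\text{if }h(x)=cx^2+\textstyle\int(1-e^{-tx^2})\,d\mu(t).\label{eq:bern}
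\end{align}
We also use integration by parts in the form
\begin{equation}\label{eq:ibp}
Fh'=\ip h{\psi_F}.
\end{equation}
This holds when $h\in L^2(F)$ is locally absolutely continuous and $h'$ is bounded below by an $F$-integrable function. Indeed, $hf$ is integrable, so the boundary terms vanish along a sequence.

\paragraph{Part (i).}
For $\delta>0$, put $g_\delta=\int_{[\delta,\infty)}\phi_\sigma\,dG$ and
\[
\eta_\delta(x)=-g_\delta'(x)/f_G(x)=x\,\E[S^{-2}1\{S\ge\delta\}\mid\eps=x].
\]
By Jensen's inequality and \eqref{eq:order}, $\|\eta_\delta\|_F\le1/\delta$. The function $\eta_\delta$ is continuous. Off zero, its derivative is $\eta_\delta\psi^*-g_\delta''/f_G$. The first term is nonnegative. The second is locally bounded and $F$-integrable, with
\[
F(g_\delta''/f_G)=\E[S^{-4}(\eps^2-S^2)1\{S\ge\delta\}]=0 .
\]
Thus \eqref{eq:ibp} applies. Since $0\le\eta_\delta/\psi^*\le1$, it gives
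\[
\|\eta_\delta\|_F^2\le\ip{\eta_\delta}{\psi^*}=\ip{\eta_\delta}{\psi_F}\le\|\eta_\delta\|_FI(F)^{1/2}.
\]
As $\delta\downarrow0$, we have $|\eta_\delta|\uparrow|\psi^*|$. Hence $0<J\le I(F)$ and $J=\ip{\psi^*}{\psi_F}$. Applying \eqref{eq:bern} to $h(x)=|x|$ also gives
\begin{equation}\label{eq:peak}
J^{1/2}\ge F|\psi^*|=\E(|\eps|/S^2)\ge\E(|N|/S)=2f_G(0).
\end{equation}
In particular, $m=\log f_G$ is finite and locally absolutely continuous on $\R$.

We next show that $F\psi^*=0$. The function $k(z)=m(0)-m(\sqrt z)$ is increasing and concave, with $k(0)=0$. Hence $x\psi^*(x)\le2k(x^2)$ and $k(4z)\le4k(z)$. For $|x|\ge2$ and $|v|\le1$, it follows that $|\psi^*(x-v)|\le8k(x^2)$, which is $F$-integrable. On bounded sets, $\psi^*$ is Lebesgue integrable and $f$ is bounded. So $v\mapsto F\psi^*(\cdot-v)$ is continuous at zero, and $F\psi^*$ is the derivative of $v\mapsto Fm(\cdot-v)$ at its maximum. Thus $F\psi^*=0$ and $\eff(\psi^*)=J$.

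Finally, $\|\psi_F-\psi^*\|_F^2=I(F)-J$. If this vanishes, $f/f_G$ is constant on each component of $\{f>0\}$. As $f_G$ is positive and continuous, no component has a finite endpoint, so $f=f_G$. Conversely, a shifted scale mixture is its own projection by Jensen's inequality.

\paragraph{Part (ii).}
First take $\psi(x)=\int_0^xe^{-su^2}du$. Then $\psi'$ has the form in \eqref{eq:cm}. The function $x\psi(x)$ has the form in \eqref{eq:bern}: it equals $x^2$ if $s=0$, and otherwise
\[
x\psi(x)=\frac1{2s}\Big\{1-e^{-sx^2}+\int_0^1\frac{1-e^{-sr^2x^2}}{r^2}\,dr\Big\},
\]
as differentiation in $x^2$ shows. Gaussian integration by parts now yields
\[
\E[\psi'(\eps)\mid S]\le\E[\psi'(SN)\mid S]=S^{-2}\E[SN\psi(SN)\mid S]\le S^{-2}\E[\eps\psi(\eps)\mid S].
\]
Taking expectations and using \eqref{eq:ibp} gives \eqref{eq:stein}.

As $s\to\infty$, the functions $2(s/\pi)^{1/2}\psi$ converge boundedly to $\sign$, so \eqref{eq:stein} holds for $\sign$. All these scores have the sign of $x$. Fubini's theorem therefore extends \eqref{eq:stein} to $\cC\cap L^2(F)$. Since $F\psi^*=0$,
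\[
\ip\psi{\psi_F}^2\le\ip{\psi-F\psi}{\psi^*}^2\le J\Var_F(\psi).
\]
The identity $F\psi^*=0$ also shows that $F$ charges both half-lines, so $\Var_F(\psi)>0$. Equality requires $\psi^*=c(\psi-F\psi)$ $F$-almost everywhere. Both scores are odd and analytic off zero, so this forces $\psi^*=c\psi$.

\paragraph{Part (iii).}
Rescale so that $c_d=1$, and write $\psi=\psi_{(d)}$. Put
\[
V=(1+\eps^2)^{-1},\qquad\bar V=(1+S^2N^2)^{-1},\qquad w=\E V=d/(d+1).
\]
Then $\eps\psi(\eps)=1-V$ and $\psi'(\eps)=2V^2-V=V^3-V(1-V)^2$. By \eqref{eq:cm}, $\E[V^j\mid S]\le\E[\bar V^j\mid S]$ for $j=1,3$. Gaussian integration by parts gives
\[
Q:=\E(2\bar V^2-\bar V)=\E\{S^{-2}(1-\bar V)\}=\E(N^2\bar V).
\]
Consequently,
\[
\ip\psi{\psi^*}=\E\{S^{-2}(1-V)\}\ge Q,\qquad
F\psi'\le\E\bar V^3=Q+\E\{\bar V(1-\bar V)^2\}\le Q+\frac{1-w}4 .
\]
The size-biased version of $\chi_1^2$ is $\chi_3^2$. With independent copies $N_1,N_2,N_3$ of $N$, this gives
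\[
Q=\E\frac1{1+S^2(N_1^2+N_2^2+N_3^2)}\ge\E\prod_{j=1}^3\frac1{1+S^2N_j^2}=\E\{\E(\bar V\mid S)^3\}\ge w^3 .
\]
Hence $F\psi'\le\{1+(1-w)/(4w^3)\}\ip\psi{\psi^*}$. By unimodality, $F\psi'=\ip\psi{\psi_F}\ge0$. Square the inequality, apply the Cauchy--Schwarz inequality, and note that $(1-w)/w^3=(d+1)^2/d^3$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:one}}

Write $x_n\lesssim y_n$ if, for each $\delta>0$, we have $x_n\le n^\delta y_n$ for large $n$. For random quantities, this and similar statements are meant with probability tending to one. All bounds are uniform over the functions and parameters considered. Our function classes are separable, so approximate maximizers can be chosen measurably. Fix
\[
B=n^\gamma,\qquad\rho=n^{-\varrho},\qquad\tau=n^\lambda,\qquad
4\gamma<\varrho<\tfrac12,\qquad0<\lambda<\tfrac12-4\gamma .
\]
Note that $B^2\sqrt\rho\to0$ at a polynomial rate.

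\paragraph{Step 1: A regular class.}
Let $\cM$ consist of the $m_{a,G}$ such that $G$ is supported on $[\ell_n,\infty)$ and $f_G(x)\ge n^{-3}(1+|x|)^{-2}$. Let $G_*$ have density $\sigma^{-2}$ on $[1,\infty)$. Replacing an admissible $G$ by
\[
G^\dagger=(1-n^{-2})G+n^{-2}G_*
\]
produces a member of $\cM$ and lowers the log-likelihood by at most $2/n$. For $m\in\cM$ we write $\psi=-m'$. We claim that
\begin{equation}\label{eq:deriv}
\|f_G^{(j)}/f_G\|_\infty+\|m^{(j)}\|_\infty\lesssim B^j,\qquad1\le j\le4 .
\end{equation}
The argument follows \citet{jz}. Put $\Lambda(x)=\log n+\log(1+|x|)$ and $d\Pi_x=\phi_\sigma(x)\,dG/f_G(x)$. Then
\[
\int e^{x^2/(2\sigma^2)}d\Pi_x\le\{\ell_nf_G(x)\}^{-1}\le e^{C\Lambda(x)},
\]
so $\int|x/\sigma|^rd\Pi_x\le C_r\Lambda(x)^{r/2}$. Also $|f_G^{(j)}/f_G|\le C\int\sigma^{-j}(1+|x/\sigma|^j)\,d\Pi_x$. Use $1/\sigma\le B$ when $|x|\le1$, and $1/\sigma=|x/\sigma|/|x|$ otherwise. This proves \eqref{eq:deriv}.

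In statements involving the data we restrict to $|a|\le n^{A+1}$, so that $|m|\le C\Lambda$. For each $c$, this class has a net of log-cardinality $\lesssim1$ that approximates $m,m',m''$ within $n^{-c}$ on $[-n^c,n^c]$. This follows by moment matching, as in \citet{gv} and \citet{han}. Indeed, scales above $n^{C}$ contribute at most $n^{-C}$ to $f_G,f_G',f_G''$. Cover $[\ell_n,n^C]$ by $O(\log n)$ disjoint intervals $[s,1.1s)$. On the complex disc $|\sigma-s|\le s/2$, the function $\sigma\mapsto\phi_\sigma^{(j)}(x)$ is analytic and $O(s^{-1-j})$, uniformly in real $x$. Take its Taylor expansion to order $O(\log n)$. Then $f_G,f_G',f_G''$ are determined within $O(n^{-C})$ by $O(\log^2n)$ moments
\[
\int_{[s,1.1s)}\{2(\sigma-s)/s\}^rdG(\sigma)\in[0,1],
\]
each known to polynomial precision. Discretize these moments and $a$, and choose one member of the class from each nonempty cell. The lower bound on $f_G$ transfers the approximation to $m,m',m''$.

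\paragraph{Step 2: Population near-maximizers.}
Let $M_n$ be the supremum of $Fm_{a,G}$ over $a\in\R$ and $G$ on $[\ell_n,\infty)$. For a projection $(a,G)$ and $0<w<1$,
\[
M_n\ge F\log\Big\{(1-w)\int_{[\ell_n,\infty)}\phi_\sigma(\cdot-a)\,dG+wf_{G_*}(\cdot-a)\Big\}.
\]
Letting $n\to\infty$ and then $w\to0$ shows that $M_n\to M^*$.

Fix $C_1$, and consider any sequence $m=m_{a,G}\in\cM$ with $Fm\ge M_n-C_1\rho$. Let $f_t=f_G*\phi_{\sqrt t}$ and $q(t)=F\log f_t(\cdot-a)$ for $0\le t\le\ell_n^2$. The density $f_t$ is an admissible scale mixture, so $q(t)\le q(0)+C_1\rho$. Since $f_t\ge f_G/\sqrt2$, it satisfies \eqref{eq:deriv}. The heat equation gives
\[
2q'(0)=F(\psi^2-\psi'),\qquad|q''|\lesssim B^4 .
\]
Taking $t=\sqrt\rho/B^2$, we obtain $q'(0)\lesssim B^2\sqrt\rho$. By \eqref{eq:ibp},
\[
\|\psi\|_F^2\le\ip\psi{\psi_F}+o(1).
\]
The scores are thus bounded in $L^2(F)$. By \eqref{eq:compact}, every subsequence has a further subsequence along which they converge almost everywhere, and hence weakly, to a projection score $\psi^*$. Theorem~\ref{thm:dom}(i) gives $\limsup\|\psi\|_F^2\le\ip{\psi^*}{\psi_F}=\|\psi^*\|_F^2$, so the convergence is strong. Therefore, uniformly over such $m$, the center $a$ is bounded and
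\begin{equation}\label{eq:near}
F\psi\to0,\qquad F\psi'-F\psi^2\to0,\qquad\operatorname{dist}\{F\psi^2,\cJ(F)\}\to0 .
\end{equation}
By \eqref{eq:peak}, every projection has $J\ge4f_G(1)^2$. Together with \eqref{eq:compact}, this shows that $\cJ(F)\subset[2c_0,I(F)]$ for some $c_0>0$.

\paragraph{Step 3: Two parametrizations and uniform bounds.}
We write the log-likelihood as
\[
L_n(m,\theta)=\sum_{i=1}^nm(e_i-W_i^\top\theta)
\]
in one of two ways.
\begin{enumerate}
\item[(I)] For part (i), take $e=\eps$, $W=U-\E U$, $\theta=b-b_0$, and $m=m_{a,G}$ with $a=(\E X)^\top(\beta-\beta_0)$.
\item[(II)] For part (ii), let $\xi$ be an independent random sign. Take $e=\xi\eps$, $W=\xi X$, $\theta=\beta-\beta_0$, and $m=m_{0,G}$.
\end{enumerate}
In both cases $e\sim F$ is independent of $W$, $\E W=0$, and $\Sigma=\Cov(W)$ is positive definite. Suprema over $m$ refer to $\cM$ in (I), and to its members with $a=0$ in (II).

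Let $\Xi_n(g)=n^{-1/2}\sum_iW_ig(e_i)$, and let $\E_n$ denote the sample average. Uniformly over $m$ and $\|\theta\|\le n^{A+1}$,
\begin{gather}
|(\E_n-\E)\,m(e-W^\top\theta)|\lesssim n^{-1/2},\label{eq:u1}\\
\|(\E_n-\E)\,WW^\top\psi'(e-W^\top\theta)\|+|(\E_n-\E)\,\psi(e)^j|\lesssim B^2n^{-1/2},\quad j=1,2,\label{eq:u2}\\
\|\Xi_n(g)\|\lesssim\|g\|_F+Bn^{-1/2},\label{eq:u3}
\end{gather}
where $g$ is a score from $\cM$ or a difference of two such scores. The supremum in \eqref{eq:u1} obeys the same bound in expectation. To prove these bounds, truncate to $\|W\|\le\log n$ and $|e|\le n^c$. By (A1) and (A2), the complement has probability $O(n^{-10})$ for large $c$, so its contribution is negligible. Then apply Bernstein's inequality and a union bound over the net from Step 1 and a grid of polynomial size for $\theta$.

\paragraph{Step 4: Localization.}
We show that, in both parametrizations,
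\begin{equation}\label{eq:loc}
L_n(m,\theta)\ge n(M_n-\rho)\quad\Longrightarrow\quad\|\theta\|\le C\sqrt\rho\ \text{ and }\ Fm\ge M_n-C\rho .
\end{equation}
Start with (I), and put $h(u)=M_n-Fm(\cdot-u)\ge0$. Then $h''(u)=F\psi'(\cdot-u)$. By \eqref{eq:ibp} and \eqref{eq:deriv},
\begin{equation}\label{eq:third}
|h'''(u)|=|\ip{\psi'(\cdot-u)}{\psi_F}|\lesssim B^2 .
\end{equation}
Let $d_n=\rho^{1/4}/B$. Both $B^2d_n$ and $\sqrt\rho/d_n$ tend to zero polynomially. If $h(u_0)\le C_1\rho$, then \eqref{eq:near} applies to $m(\cdot-u_0)$. With \eqref{eq:third}, it gives
\[
c_0\le h''\le I(F)+1\quad\text{on }[u_0-d_n,u_0+d_n].
\]
If $u_1$ lies in this interval and $h(u_1)\le C_1\rho$, then
\[
0\le h\{(u_0+u_1)/2\}\le C_1\rho-c_0(u_1-u_0)^2/8 .
\]
Thus $\{h\le C_1\rho\}$ meets each interval of length $d_n$ in a set of diameter $O(\sqrt\rho)$.

By \eqref{eq:u1}, $\E h(W^\top\theta)\le2\rho$, where the expectation is over $W$ only. Choose $r_0$ with $\Pb(\|W\|>r_0)\le1/4$. For $\theta\neq0$, the density of $W^\top\theta$ is at most $C/\|\theta\|$. Markov's inequality gives
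\[
\frac12\le\Pb\{h(W^\top\theta)\le8\rho,\ |W^\top\theta|\le r_0\|\theta\|\}
\le\frac{C\sqrt\rho}{\|\theta\|}\Big(\frac{2r_0\|\theta\|}{d_n}+1\Big)=o(1)+\frac{C\sqrt\rho}{\|\theta\|}.
\]
Hence $\|\theta\|\le C\sqrt\rho$, and $h(u_0)\le8\rho$ for some $|u_0|\le C\sqrt\rho$. It follows that
\[
h(0)\le2h(u_0)-h(2u_0)+\{I(F)+1\}u_0^2\le C\rho .
\]
This proves \eqref{eq:loc} for (I).

If $F$ is symmetric unimodal, \eqref{eq:mono} gives $h\le C\rho$ on the whole interval between $-a$ and $0$. The diameter bound then forces $|a|\le C\sqrt\rho$. Since $Fm_{0,G}\ge Fm_{a,G}$, this proves \eqref{eq:loc} for (II).

\paragraph{Step 5: Empirical near-maximizers have nearly the same score.}
Let $T_j=\sup_m\sum_{i\le j}m(e_i)$. Choose $\tilde m$, depending only on $e_1,\dots,e_n$, with $L_n(\tilde m,0)\ge T_n-1/n$. Put $\tilde\psi=-\tilde m'$ and $J_n=F\tilde\psi^2$. By \eqref{eq:u1}, and by \eqref{eq:mono} in case (II), we have $T_n\ge n(M_n-\rho/2)$. So \eqref{eq:near} applies to $\tilde m$. We show that, for some $c>0$,
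\begin{equation}\label{eq:stable}
L_n(m,0)\ge T_n-2\tau\quad\Longrightarrow\quad\|\psi-\tilde\psi\|_F\le n^{-c}.
\end{equation}
This replaces any assumption of a unique projection. It is a quantitative form of the stability phenomenon studied by \citet{cr}.

Let $\bar M=\sup_mFm$ and $\kappa=\E\sup_m|L_n(m,0)-nFm|\lesssim\sqrt n$. Then $n\bar M\le\E T_n\le n\bar M+\kappa$. Let $m$ be any function of $e_1,\dots,e_n$ that satisfies the left side of \eqref{eq:stable}, and put $g=m-\tilde m$. Both $\E Fm$ and $\E F\tilde m$ are at least $\bar M-(2\tau+\kappa)/n$.

Add $r=\lceil\tau\sqrt n\rceil$ independent errors. Evaluate the enlarged sample at the better of $m$ and $\tilde m$, and use $\max(x,y)=(x+y+|x-y|)/2$. This gives
\[
\E T_{n+r}-\E T_n\ge-2\tau+r\Big(\bar M-\frac{2\tau+\kappa}n\Big)+\frac12\E\Big|\sum_{i=n+1}^{n+r}g(e_i)\Big| .
\]
Averaging over subsamples of size $n$ shows that $\E T_{n+r}/(n+r)\le\E T_n/n$. The left side is therefore at most $r(\bar M+\kappa/n)$, and so $\E|\sum_{i>n}g(e_i)|\lesssim\tau$.

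Conditionally on $g$, this expectation is at least $r|Fg|$. By symmetrization and Khintchine's inequality, it is also at least a constant times $\sqrt r\,F|g-Fg|$. Consequently $\E F|g|\lesssim\tau^{1/2}n^{-1/4}$. Choose $m$ to maximize $F|g|$ within a factor of two. Markov's inequality then gives $F|g|\lesssim\tau^{1/2}n^{-1/4}$ simultaneously for all eligible $m$.

Since $|g|\le C\Lambda$, the same bound holds for $Fg^2$. Applying \eqref{eq:ibp} to $gg'$ yields
\[
\|g'\|_F^2=\ip{gg'}{\psi_F}-F(gg'')\lesssim(B^2\tau^{1/2}n^{-1/4})^{1/2}+B^2\tau^{1/2}n^{-1/4}.
\]
The right side tends to zero polynomially because $\lambda<1/2-4\gamma$. This proves \eqref{eq:stable}.

\paragraph{Step 6: Quadratic expansion.}
Suppose that $Fm\ge M_n-C\rho$ and $\|\theta\|\le C\sqrt\rho$. Taylor's formula, together with \eqref{eq:u2}, \eqref{eq:third} and \eqref{eq:near}, gives
\[
L_n(m,\theta)-L_n(m,0)=\sqrt n\,\theta^\top\Xi_n(\psi)-\frac n2\theta^\top\Sigma\theta\,\{F\psi^2+o_P(1)\}.
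\]
By \eqref{eq:u3} and completing the square, the right side is $\lesssim1$. In view of \eqref{eq:loc},
\begin{equation}\label{eq:excess}
\sup_{m,\theta}L_n(m,\theta)-T_n\lesssim1 .
\end{equation}
Now suppose that $L_n(m,\theta')\ge T_n-\tau$ for some $\theta'$. Then \eqref{eq:loc} applies, and the same bound gives $L_n(m,0)\ge T_n-2\tau$. By \eqref{eq:stable} and \eqref{eq:u3}, we may replace $\psi$ by $\tilde\psi$. Thus, uniformly over all such $m$ and all $\|\theta\|\le C\sqrt\rho$,
\begin{equation}\label{eq:quad}
L_n(m,\theta)-L_n(m,0)=\sqrt n\,\theta^\top\Xi_n(\tilde\psi)-\frac n2J_n\theta^\top\Sigma\theta+o_P(1+n\|\theta\|^2).
\end{equation}
Given $e_1,\dots,e_n$, the vector $\Xi_n(\tilde\psi)$ is a weighted sum of independent copies of $W$. The largest weight is $\lesssim Bn^{-1/2}$. By \eqref{eq:u2}, the squared weights sum to $J_n+o_P(1)$. Lindeberg's theorem gives, conditionally and hence unconditionally,
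\begin{equation}\label{eq:clt}
(J_n\Sigma)^{-1/2}\Xi_n(\tilde\psi)\xrightarrow{d}N(0,\mathrm{Id}).
\end{equation}

\paragraph{Step 7: The profile likelihood.}
Let $\pl(\theta)$ be the log-likelihood maximized over the remaining parameters. Choose $m_\theta\in\cM$ with $L_n(m_\theta,\theta)\ge\pl(\theta)-2/n$. The center of $\tilde m$ is bounded, so $(\tilde m,\theta)$ is feasible for small $\theta$. As in \citet{mv}, we bound the profile likelihood from both sides:
\begin{equation}\label{eq:sandwich}
L_n(\tilde m,\theta)-L_n(\tilde m,0)-\frac1n\le\pl(\theta)-T_n\le L_n(m_\theta,\theta)-L_n(m_\theta,0)+\frac2n .
\end{equation}
Suppose that $\pl(\theta)\ge\pl(0)$ or that $\theta=O_P(n^{-1/2})$. In either case $L_n(m_\theta,\theta)\ge T_n-O_P(1)$, so $\|\theta\|\le C\sqrt\rho$ and \eqref{eq:quad} applies to both bounds. Hence $\pl(\theta)-\pl(0)$ has the expansion \eqref{eq:quad}.

It follows first that $\hat\theta=O_P(n^{-1/2})$. Comparison with the maximizer of the quadratic then gives
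\[
\sqrt n\,\hat\theta=(J_n\Sigma)^{-1}\Xi_n(\tilde\psi)+o_P(1).
\]
The same argument applies on any linear subspace of codimension $q$. Twice the difference of the two maxima is, up to $o_P(1)$, the squared norm of a rank $q$ orthogonal projection of the vector in \eqref{eq:clt}. This proves (i). In case (II) the projection of $F$ is unique, so $J_n\to J(F)$ in probability, which proves (ii). \qed

\section*{Appendix D: Proof of Theorem \ref{thm:moe}}

The main task is to show that a flexible expert does not absorb many observations from the other experts. Decreasing $\zeta$ if necessary, assume that $\chi=\zeta\nu/(1+\nu)$ lies in $(1/2+4\gamma,1)$. Put
\[
\Delta=n^\zeta,\qquad w=n^{-\chi},\qquad t=\Delta w=w^{-1/\nu}.
\]
Then $\Pb(|\eps|>t)\le Cw$. In Appendix~C, choose $\varrho\in(4\gamma,\chi/2)$ and $\lambda\in(1-\chi,1/2-4\gamma)$.

Given the labels, the observations from expert $k$ form a regression sample of size $n_k\sim n\bar\pi_k$ whose covariates satisfy (A2). Appendix~C applies to this sample. Denote its criterion by $L^{(k)}(m_k,\theta_k)$ and its supremum at $\theta_k=0$ by $T^{(k)}$.

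Write the $i$th likelihood term in \eqref{eq:lik} as $p_i=p_i^{\rm own}+p_i^{\rm oth}$, where $p_i^{\rm own}$ is the summand with $k=Z_i$. Put $\omega_i=p_i^{\rm oth}/p_i$. Then
\[
L=\Gamma(\alpha)+\sum_kL^{(k)}(m_k,\theta_k)+R,\qquad R=\sum_i\log(1+p_i^{\rm oth}/p_i^{\rm own})\ge0,
\]
where $\Gamma(\alpha)=\sum_i\log\pi_{Z_i}(X_i;\alpha)$. Let $T^\circ=\Gamma(\alpha_0)+\sum_kT^{(k)}$.

Take any $(\alpha,\beta)$, maximize $L$ over the mixing distributions, and replace each $G_k$ by $G_k^\dagger$. We call the result a \emph{candidate} if $L\ge T^\circ-\log n$. Since $R\ge0$, the global maximizer gives a candidate. The directional derivative condition holds before the replacement, and the replacement reduces each $p_i$ by at most the factor $1-n^{-2}$. Hence every candidate satisfies
\begin{equation}\label{eq:kkt}
\sum_i\pi_k(X_i;\alpha)\,\phi_\sigma(Y_i-X_i^\top\beta_k)/p_i\le2n\qquad\text{for all }k\text{ and }\sigma\ge\ell_n .
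\end{equation}

We use two consequences of (A2). First, $\max_i\|X_i\|=o_P(\log n)$, so $1/\pi_k(X_i;\alpha)\lesssim1$. Second, for unit vectors $v$ and $0<u\le1/4$,
\begin{equation}\label{eq:ball}
\Pb(|v^\top X|\le u\mid Z=k)\le Cu\log(1/u).
\end{equation}
If the slope part of $v$ has norm at least $1/\{4\log(1/u)\}$, this follows from the density bound. Otherwise the event requires $\|U\|\ge\log(1/u)$, which has probability $O(u)$.

\paragraph{Step 1: Matching the experts.}
We have
\[
\log p_i\le H_i:=-\log\max\{\ell_n,\min_j|Y_i-X_i^\top\beta_j|\}.
\]
A grid of polynomial size for $\beta$ and the argument for \eqref{eq:u1} give $n^{-1}\sum_iH_i=\E H+o_P(1)$ uniformly. By Jensen's inequality,
\[
\E[H\mid Z=k]\le4\log\sum_j\E\big[|\eps+X^\top(\beta_{0k}-\beta_j)|^{-1/4}\bigm|Z=k\big].
\]
Since the error density is bounded, the variables $|\eps+X^\top v|^{-1/4}$ are bounded in $L^2$. By \eqref{eq:ball}, they tend to zero in probability as $\|v\|\to\infty$. The right side is therefore bounded above, and it tends to $-\infty$ as $\min_j\|\beta_{0k}-\beta_j\|\to\infty$.

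Candidates have $L\ge-Cn$. So each true expert lies within a fixed distance $C_0$ of some fitted expert. As $\Delta\to\infty$, this defines a bijection. After relabeling, $\|\beta_k-\beta_{0k}\|\le C_0$ for every $k$.

\paragraph{Step 2: A first bound on misallocation.}
Put
\[
V_i=\max\Big\{1,\ \max_{j\ne Z_i}\frac{\Delta}{|X_i^\top(\beta_{0j}-\beta_{0Z_i})|}\Big\}.
\]
By \eqref{eq:ball}, $\Pb(V\ge v\mid Z=k)\le C(1+\log v)/v$ for $v\ge1$. Call $i$ \emph{regular} if $|\eps_i|\le t$ and $V_i\le1/(4w)$. The number of irregular indices is $\lesssim nw$.

For regular $i$, the residual from its own expert is at most $2t$ in absolute value. Every other residual is at least $\Delta/V_i-2t\ge\Delta/(2V_i)$ in absolute value. Using $f_G(x)\le1/|x|$, and \eqref{eq:kkt} with $\sigma=t$, we obtain
\begin{equation}\label{eq:reg}
p_i^{\rm oth}\le\frac{2V_i}\Delta\quad\text{for regular }i,\qquad\qquad\sum_{i\text{ regular}}\frac1{\Delta p_i}\lesssim nw .
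\end{equation}
Splitting according to whether $V_i>w^{-1/2}$ gives $\sum_i\omega_i\lesssim nw^{1/2}$. Each ratio $p_i^{\rm oth}/p_i^{\rm own}$ is at most a fixed power of $n$, so
\[
R\lesssim\sum_i\omega_i\lesssim nw^{1/2}.
\]

By \eqref{eq:excess}, $L^{(k)}-T^{(k)}\lesssim1$ for every $k$. Also $\sup_\alpha\Gamma(\alpha)-\Gamma(\alpha_0)=O_P(1)$. A candidate therefore satisfies $L^{(k)}\ge T^{(k)}-o(n\rho)$ for every $k$. By \eqref{eq:loc}, $\|\theta_k\|\le C\sqrt\rho$. In parametrization (I), \eqref{eq:deriv} now gives
\begin{equation}\label{eq:shift}
\max_{i:Z_i=k}|m_k(\eps_i-W_i^\top\theta_k)-m_k(\eps_i)|=o_P(1).
\end{equation}

\paragraph{Step 3: A sharper bound.}
Fix $k$, and consider only indices with $Z_i=k$. With $m_k$ as in \eqref{eq:shift}, put
\[
D(x)=\max\{1,\Delta e^{m_k(x)}\},\qquad E_s=\{x:|x|\le t,\ D(x)\le s\},\quad s\ge1 .
\]
Since $m_k$ is unimodal, $E_s$ is a union of at most two intervals. Products of such sets with intervals form a Vapnik--Chervonenkis class. We apply the relative deviation inequality \citep[Theorem~5.1]{bbl} to the pairs $(\eps_i,V_i)$. It shows that, uniformly over this class, the observed count and the expected count are each at most twice the other plus $C\log n$.

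Choose a constant $v_0$ with $\Pb(V\le v_0\mid Z=k)\ge1/2$. If $\eps_i\in E_s$ and $V_i\le v_0$, then $i$ is regular. By \eqref{eq:reg} and \eqref{eq:shift}, it has $\Delta p_i\le2s+2v_0$. The sum in \eqref{eq:reg} shows that there are $\lesssim nws$ such indices. Since $\eps$ and $V$ are independent given $Z=k$, it follows that $F_k(E_s)\lesssim ws$. Using independence again, for $1\le v\le1/w$,
\[
\#\{i:\eps_i\in E_s,\ V_i\ge v\}\lesssim nws/v+1 .
\]
A regular index with $s/2<D(\eps_i)\le s$ and $v\le V_i<2v$ has $\omega_i\lesssim\min(1,v/s)$. These indices therefore contribute $\lesssim nw$ to $\sum_i\omega_i$. There are $O(\log^2n)$ relevant dyadic pairs $(s,v)$. Hence, uniformly over candidates,
\begin{equation}\label{eq:mis}
R\lesssim\sum_i\omega_i\lesssim nw .
\end{equation}

\paragraph{Step 4: Expansion of the profile likelihood.}
Since $\lambda>1-\chi$, \eqref{eq:mis} shows that every candidate has $L^{(k)}\ge T^{(k)}-\tau$ and $\Gamma(\alpha)\ge\Gamma(\alpha_0)-\tau$. Thus \eqref{eq:quad} holds for each expert. The multinomial logistic criterion $\Gamma/n$ is strongly concave on the compact parameter set with probability tending to one. So $\|\alpha-\alpha_0\|=O_P(\sqrt{\tau/n})=o_P(\sqrt\rho)$, and $\Gamma$ has its usual quadratic expansion.

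Let $\vartheta=(\alpha-\alpha_0,\theta_1,\dots,\theta_K)$. Move a candidate from $\vartheta$ to any $\vartheta'$ with $\|\vartheta'\|\le C\sqrt\rho$, keeping the $m_k$ fixed. By \eqref{eq:deriv}, the logarithm of each summand of $p_i$ changes by $\lesssim B\|\vartheta'-\vartheta\|$, which tends to zero polynomially. The $i$th term of $R$ therefore changes by $\lesssim\omega_iB\|\vartheta'-\vartheta\|$. By \eqref{eq:mis} and $\gamma+1-\chi<1/2$, the total change in $R$ is $o_P(\sqrt n\|\vartheta'-\vartheta\|)$.

Let $\pl(\vartheta)$ be the profile log-likelihood with matched labels. Its maximizing nuisance parameter gives a candidate when $\vartheta=0$, and hence whenever $\pl(\vartheta)\ge\pl(0)$. Moving the candidate at zero shows that the same is true whenever $\vartheta=O_P(n^{-1/2})$. Exchange the nuisance parameters of the candidates at $0$ and $\vartheta$, as in \eqref{eq:sandwich}. For all these $\vartheta$, we obtain
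\begin{align*}
\pl(\vartheta)-\pl(0)={}&\Gamma(\alpha)-\Gamma(\alpha_0)\\
&+\sum_k\Big\{\sqrt{n_k}\,\theta_k^\top\Xi^{(k)}-\frac{n_k}2J_{nk}\theta_k^\top\Sigma_k\theta_k\Big\}+o_P(1+n\|\vartheta\|^2).
\end{align*}
Here $\Xi^{(k)}$, $J_{nk}$ and $\Sigma_k$ are the quantities $\Xi_n(\tilde\psi)$, $J_n$ and $\Sigma$ for the $k$th sample.

\paragraph{Step 5: Joint normality.}
Let $s(X,Z)$ be the gating score, and split it as $\E(s\mid Z)+\{s-\E(s\mid Z)\}$. Condition on all labels and all $e_i$. The normalized sum of the second part and the vectors $\Xi^{(k)}$ jointly satisfy Lindeberg's condition. The $\Xi^{(k)}$ are conditionally independent of each other. The covariance of that normalized sum with $\Xi^{(k)}$ is a bounded matrix times $n_k^{-1}\sum_{i:Z_i=k}\tilde\psi_k(e_i)$. This average tends to zero by \eqref{eq:near} and \eqref{eq:u2}.

After standardizing the $\Xi^{(k)}$, the conditional limit is thus a fixed Gaussian law with independent blocks. The remaining sum $n^{-1/2}\sum_i\E(s\mid Z_i)$ depends only on the labels and is asymptotically normal. Hence the gating score and the standardized expert scores have independent normal limits.

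The limits of the estimators now follow as in Step 7 of Appendix~C. For a hypothesis on the expert coefficients, the gating block cancels from the likelihood ratio. The $J_{nk}$ are fixed under the conditioning, so the statistic has a $\chi_q^2$ limit conditionally, and therefore unconditionally. \qed

\end{document}
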